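\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\boldsymbol{v}}
\DeclareMathOperator{\ord}{ord}

\title{Are Series-Parallel Graphs Enough for\\ Three-Dimensional Invariants?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance networks $k$-DisGNN and $k$-F-DisGNN can separate all non-congruent 3D point clouds, and hence approximate continuous invariants uniformly. We ask whether they also \emph{generate} the invariants, a property that controls derivatives as well as values. We first show that this is a stronger requirement: for every $k$, one-round models satisfy a spurious differential identity at a symmetric cloud. We then prove a first fundamental theorem of bounded treewidth. Every $O(3)$-invariant polynomial in any number of vectors is a linear combination of products of inner products indexed by \emph{series-parallel} graphs, and one edge of these graphs may be prescribed. The treewidth bound of two is optimal, and the statement fails in four dimensions. It follows that 2-F-DisGNN, using only matrix products and entrywise operations on the squared distance matrix, computes every invariant polynomial exactly, whatever its body order. With a smooth readout it represents every smooth invariant exactly, and on clouds of distinct points three rounds suffice.
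\end{abstract}

\section{Introduction}

Machine-learned potentials predict the energy of a molecule from its atomic positions, and obtain forces and force constants by differentiation. The energy is invariant under rigid motions and relabeling. One way to build in these symmetries is to run a graph neural network (GNN) on the matrix of pairwise distances.

Ordinary message passing on this matrix (Vanilla DisGNN) is incomplete \cite{pozd,li23}. Li, Wang, Huang and Zhang \cite{li23} therefore introduced models that pass messages between $k$-tuples. Together with a theorem of Delle Rose et al.\ \cite{dellerose}, their results show that one-round 4-DisGNN, one-round 3-F-DisGNN and three-round 2-F-DisGNN are complete, and thus universal in the uniform norm.

These proofs reconstruct the cloud through discrete choices. They give no formula for a target function and no control of its derivatives. There is also a visible obstacle to formulas. A sum such as
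\[
\sum_{i,j,k,l} e_{ij}^2e_{ik}^2e_{il}^2e_{jk}^2e_{jl}^2e_{kl}^2 ,
\]
where $e_{ij}$ is a distance, has the pattern $K_4$. Matrix products and entrywise products only produce patterns of treewidth at most two, while invariant polynomials come with patterns of arbitrarily large treewidth.

This leads to our question: \emph{does a distance network of fixed order compute all invariant polynomials of 3D point clouds, or does it only separate their orbits?}

We show that it computes all of them, already at order two. The reason is a statement of classical invariant theory that appears to be new (Theorem~\ref{thm:main}): in $\R^3$, every product of inner products is a linear combination of \textbf{series-parallel} products of the same vectors. There are no denominators and no genericity assumptions. We deduce \textbf{exact formulas} for all many-body polynomials (Theorem~\ref{thm:poly}) and \textbf{exact representation} of smooth targets (Corollary~\ref{cor:smooth} and Theorem~\ref{thm:three}). Completeness alone does not give these conclusions, since they fail for the complete one-round models above (Theorem~\ref{thm:one}).

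\section{Related Work}

\textbf{Complete geometric models.} Completeness of Weisfeiler--Leman (WL) tests on point clouds was established in \cite{li23,dellerose,hordan23}. It has since been extended to equivariant targets \cite{welnet}, to subgraph GNNs and DimeNet \cite{li25}, and to message passing with vector features \cite{dym26}. These results concern separation and uniform approximation.

\textbf{Models that express all invariant polynomials.} This property is known for moment tensor potentials \cite{shapeev}, the atomic cluster expansion \cite{drautz}, Tensor Field Networks \cite{dymmaron} and a version of MACE \cite{hordan26}. All of them use equivariant tensors whose order grows with the degree of the target. We obtain it, for $E(3)$-invariants, with scalar features on pairs of points.

\textbf{Graph polynomials.} The $k$-dimensional folklore WL test corresponds to patterns of treewidth at most $k$ \cite{dvorak,dell}. Puny et al.\ \cite{puny} measure a GNN by the polynomials it computes, and show that on general matrices the edge-based model contracts an invariant pattern exactly when its treewidth is at most two. Treewidth also governs the cost of contracting molecular descriptors \cite{hao}. Komiske, Metodiev and Thaler \cite{kmt} study the linear relations that a fixed ambient dimension imposes on graph polynomials. Our theorem says that in dimension three these relations eliminate every pattern of treewidth above two.

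\textbf{Invariant theory.} We use Weyl's fundamental theorems \cite{weyl}, the spinor parametrization of null vectors, and the bracket calculus for $SL_2$ \cite{kungrota}. The closest classical result is Kempe's theorem that non-crossing bracket monomials span the $SL_2$-invariants \cite{kempe}. It does not suffice here, because an inner product corresponds to the \emph{square} of a bracket, and uncrossing creates odd exponents. Removing them is the main work of this paper.

\section{Preliminaries}

A cloud is $\bX=(x_1,\dots,x_n)\in(\R^3)^n$ with $n\ge3$. We write $e_{ij}=\|x_i-x_j\|$, and $y_i$ for $x_i$ minus the centroid. As in the formal theorems of \cite{li23}, nodes carry no labels. A function of $\bX$ is \emph{invariant} if it is unchanged by $E(3)$ and by permutations. Smooth means $C^\infty$.

\textbf{Distance networks.} A $k$-F-DisGNN keeps a vector $h^t_{\bv}$ for each $\bv\in[n]^k$. The vector $h^0_{\bv}$ is a function of the equality pattern of $\bv$ and the squared distances within $\bv$. With $\bv[i{\to}w]$ denoting replacement of the $i$-th entry by $w$, one round is
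\[
h^{t+1}_{\bv}=\psi_t\Big(h^t_{\bv},\ \sum_{w\in[n]}\phi_t\big(h^t_{\bv[1\to w]},\dots,h^t_{\bv[k\to w]}\big)\Big).
\]
After $T$ rounds the output is $f_{\rm out}(\sum_{\bv}h^T_{\bv})$. The $k$-DisGNN, which aggregates each position separately, is a special case. A model is \emph{smooth} or \emph{polynomial} if its component maps are.

For $k=2$ we view features as $n\times n$ matrices depending on $\bX$. Let $\cA_0$ be the algebra, under entrywise multiplication, generated by the matrices $(1)$, $(\delta_{ab})$ and $(e_{ab}^2)$. Let $\cA_{t+1}$ be generated by $\cA_t$ and the matrix products of two elements of $\cA_t$. Each $\cA_t$ is closed under transposition. Any finite subset of $\cA_t$ is computed by a polynomial $t$-round 2-F-DisGNN.

\textbf{Gram monomials.} For vectors $y_1,\dots,y_m\in\R^3$ put $g_{ij}=\langle y_i,y_j\rangle$. For a multigraph $H$ on $[m]$, with loops allowed, put $g^H=\prod_{ij\in E(H)}g_{ij}$. By the first fundamental theorem, the $g^H$ span the $O(3)$-invariant polynomials \cite{weyl}.

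We call $H$ \emph{series-parallel} if its underlying simple graph has treewidth at most two. This class is closed under minors and under gluing along an edge. If such a graph has at least three vertices and contains the edge $ab$, then some vertex other than $a,b$ has at most two neighbors.

\section{Revisiting the Universality of One-Round DisGNNs}

\begin{theorem}\label{thm:one}
Let $k\ge2$, $m=2k+2$ and $n=m^2$. There are a cloud $\bX_0$ of $n$ distinct points and a linear differential operator $\mathcal D$ of order $m$ such that $\mathcal D\mathcal M(\bX_0)=0$ for every smooth one-round $k$-F-DisGNN $\mathcal M$, while $\mathcal Df(\bX_0)\ne0$ for some smooth invariant $f$.
\end{theorem}

Thus no choice of width or weights approximates $f$ in $C^m$ near $\bX_0$, although the model is complete for $k\ge3$. The cloud consists of concentric regular polygons. Out-of-plane displacements enter the distances only through squared differences, and in one round a $k$-tuple can multiply at most $k$ such squares with disjoint supports. The proof is in Appendix~\ref{app:one}.

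\section{A Series-Parallel First Fundamental Theorem}

\begin{theorem}\label{thm:main}
Let $m\ge2$ and fix distinct $a,b\in[m]$. Every $O(3)$-invariant polynomial in $y_1,\dots,y_m\in\R^3$ is a linear combination of monomials $g^H$, where $H$ is a multigraph on $[m]$ and $H+ab$ is series-parallel.
\end{theorem}

\textbf{The first case.} For $m=4$ put $A=g_{12}g_{34}$, $B=g_{13}g_{24}$ and $C=g_{14}g_{23}$, so that $g^{K_4}=ABC$. Multiplying the vanishing Gram determinant by $A$ gives
\[
2ABC=A^3+AB^2+AC^2-2A^2B-2A^2C+A\cdot(\text{terms of the determinant containing a loop}).
\]
Each monomial on the right omits an edge of $K_4$ other than $12$. This move cannot simply be iterated. The omitted edge may be replaced by a path through other vertices, and a graph of large treewidth need not contain any short cycle.

\textbf{Sharpness.} The Gram entries of $d$ vectors in $\R^d$ are algebraically independent, so $g^{K_d}$ cannot be rewritten there. Hence forests do not suffice in $\R^3$, and series-parallel graphs do not suffice in $\R^4$.

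\textbf{Basic idea of the proof.} Modulo loops, the vectors are null and $g_{ij}$ is the square of a bracket. To run an induction, we want to split a bracket monomial into a piece attached to $(a,c)$ and a piece attached to $(c,b)$, each with an even number of brackets. We study a linear functional that kills all such products, and merge vertices greedily at the highest order that the functional detects. Merges of even order preserve the problem. After a merge of odd order, we compare two even splittings whose difference is the leading term. This leaves one exceptional family, an odd triangle on $ab$ times another odd component, which we remove by a two-term recurrence. The full proof is in Appendix~\ref{app:main}.

\section{Exact Geometric Information Computed by 2-F-DisGNN}

The proofs for this section are in Appendix~\ref{app:net}.

\subsection{Polynomials of Arbitrary Body Order}

\begin{theorem}\label{thm:poly}\leavevmode
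\begin{enumerate}[leftmargin=20pt,itemsep=0pt]
\item Let $P$ be an $E(3)$-invariant polynomial in $m\ge3$ points. The pair feature
\[
F_{ab}=\sum_{i_3,\dots,i_m\in[n]}P(x_a,x_b,x_{i_3},\dots,x_{i_m})
\]
is computed by a polynomial 2-F-DisGNN with $m-1$ rounds and width independent of $n$.
\item Every $E(3)$-invariant, permutation-equivariant polynomial map $(\R^3)^n\to\R^{n\times n}$ belongs to $\cA_{n-1}$. In particular, the outputs of polynomial 2-F-DisGNNs are exactly the invariant polynomials.
\end{enumerate}
\end{theorem}

In \cite{li23}, four-body messages such as those of GemNet are implemented with 3-tuples. By part 1, every polynomial four-body message in the positions is obtained exactly from pairs in three rounds. Pairs cannot be replaced by nodes, because invariant polynomials separate non-congruent clouds and Vanilla DisGNN does not.

\subsection{Smooth Targets and Their Derivatives}

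\begin{corollary}\label{cor:smooth}
For each $n$ there is one polynomial 2-F-DisGNN, with final features $h_{ab}$ and node features $h_a=\sum_bh_{ab}$, that has the following properties on all of $(\R^3)^n$.
\begin{enumerate}[leftmargin=20pt,itemsep=0pt]
\item (\textbf{Scalars}) Every smooth invariant equals $f_{\rm out}(\sum_{a,b}h_{ab})$ for a smooth $f_{\rm out}$.
\item (\textbf{Vectors}) Every smooth map to $\R^3$ that is $O(3)$-equivariant and invariant under translations and permutations equals $\sum_a c(h_a)\,y_a$ for a smooth $c$.
\end{enumerate}
\end{corollary}

Atoms do not coincide, and under that restriction the depth can be made constant.

\begin{theorem}\label{thm:three}
Let $\Omega$ be the set of clouds of $n$ distinct points. There is one polynomial three-round 2-F-DisGNN with the following property. For every smooth invariant $f$ on $\Omega$ and every compact $K\subset\Omega$, there is a smooth $f_{\rm out}$ with $f=f_{\rm out}(\sum_{a,b}h^3_{ab})$ on a neighborhood of $K$.
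\end{theorem}

MLPs with a smooth non-polynomial activation are dense in $C^r$ on compact sets, for every $r$ \cite[Theorem 4.1]{pinkus}. Replacing the component maps by MLPs, we find that three-round 2-F-DisGNN approximates an energy together with its forces, its Hessian and any fixed number of higher derivatives. This includes linear, planar and highly symmetric configurations.

\section{Conclusions and Limitations}

\textbf{Conclusions.} In three dimensions, series-parallel patterns span all orthogonal invariants. The treewidth hierarchy of polynomial GNNs therefore collapses at order two on 3D distance matrices, as an equality of algebras. Generation also distinguishes models that completeness does not: three rounds on pairs capture all derivatives, while one round of $k$-F-DisGNN fails for every $k$.

\textbf{Limitations.} The results assume all-pair distances and give no useful bound on the width. We report no experiments. We do not know whether two rounds suffice in Theorem~\ref{thm:three}, or whether treewidth $d-1$ suffices for $O(d)$ when $d\ge4$.

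\begin{thebibliography}{99}\small
\bibitem{li23} Z. Li, X. Wang, Y. Huang, M. Zhang. Is distance matrix enough for geometric deep learning? NeurIPS 2023. arXiv:2302.05743.
\bibitem{pozd} S. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136.
\bibitem{dellerose} V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. NeurIPS 2023. arXiv:2303.12853.
\bibitem{hordan23} S. Hordan, T. Amir, S. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. AAAI 2024. arXiv:2301.13821.
\bibitem{welnet} S. Hordan, T. Amir, N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. ICML 2024. arXiv:2402.02484.
\bibitem{li25} Z. Li, X. Wang, S. Kang, M. Zhang. On the completeness of invariant geometric deep learning models. ICLR 2025. arXiv:2402.04836.
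\bibitem{dym26} N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.
\bibitem{shapeev} A. Shapeev. Moment tensor potentials. Multiscale Model. Simul. 14, 2016.
\bibitem{drautz} R. Drautz. Atomic cluster expansion for accurate and transferable interatomic potentials. Phys. Rev. B 99, 2019.
\bibitem{dymmaron} N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. ICLR 2021. arXiv:2010.02449.
\bibitem{hordan26} S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
\bibitem{dvorak} Z. Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. J. Graph Theory 64, 2010.
\bibitem{dell} H. Dell, M. Grohe, G. Rattan. Lov\'asz meets Weisfeiler and Leman. ICALP 2018.
\bibitem{puny} O. Puny, D. Lim, B. Kiani, H. Maron, Y. Lipman. Equivariant polynomials for graph neural networks. ICML 2023. arXiv:2302.11556.
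\bibitem{hao} Y. Hao, B. Fu, D. H. Zhang. Permutationally invariant polynomial descriptors as colored multigraphs. arXiv:2610.23034.
\bibitem{kmt} P. Komiske, E. Metodiev, J. Thaler. Cutting multiparticle correlators down to size. arXiv:1911.04491.
\bibitem{weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\bibitem{kungrota} J. Kung, G.-C. Rota. The invariant theory of binary forms. Bull. Amer. Math. Soc. 10, 1984.
\bibitem{kempe} A. Kempe. On regular difference terms. Proc. London Math. Soc. 25, 1894.
\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. Acta Numerica 8, 1999.
\bibitem{schwarz} G. Schwarz. Smooth functions invariant under the action of a compact Lie group. Topology 14, 1975.
\bibitem{poenaru} V. Po\'enaru. \emph{Singularit\'es $C^\infty$ en pr\'esence de sym\'etrie}. Lecture Notes in Math. 510, 1976.
\bibitem{villar} S. Villar, D. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal. NeurIPS 2021.
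\end{thebibliography}

\appendix

\section{Counterexamples for One-Round DisGNNs}\label{app:one}

Concentric symmetric layers appear in the counterexamples of \cite{li23}, and cyclic symmetry of polygons is used for degree lower bounds in \cite{hordan26}. We combine the two devices.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\omega=\exp(2\pi\sqrt{-1}/m)$ and identify $\R^3$ with $\mathbb C\times\R$. For $i\in[m]$ and $s\in\mathbb Z/m$, place the point $(i,s)$ at $(i\omega^s,z_{i,s})$. Let $\bX_0$ be the cloud with all heights $z_{i,s}=0$. Put
\[
D_i=\sum_s\omega^s\frac{\partial}{\partial z_{i,s}},\qquad \mathcal D=D_1\cdots D_m .
\]
An invariant function is unchanged by the shift $s\mapsto s+1$ of the heights. So at $z=0$ it is killed by any product of between $1$ and $m-1$ of the $D_i$. Apply this to the pooled vector $\Phi=\sum_{\bv}h^1_{\bv}$. The chain rule then leaves only
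\[
\mathcal D\mathcal M(\bX_0)=\nabla f_{\rm out}\cdot\mathcal D\Phi(\bX_0).
\]
Each $h^1_{\bv}$ is a smooth function of the quantities $(z_p-z_q)^2$ in which $p$ is an entry of $\bv$. Its Taylor part of degree $m$ is a combination of products of $k+1$ such squares. A square-free monomial in such a product would require $k+1$ distinct entries of $\bv$. Since $\mathcal D$ detects only square-free monomials, $\mathcal D\Phi(\bX_0)=0$.

Let $\chi$ be a smooth function of the squared distance matrix that equals $1$ near the matrix of $\bX_0$, and $0$ near each different matrix obtained from it by relabeling. Let $f$ be the sum, over all relabelings, of
\[
\chi\cdot\prod_{l=1}^{k+1}\big(e^2_{(2l-1,0),(2l,0)}-1\big).
\]
The relabelings that preserve the distances of $\bX_0$ form the dihedral group of order $2m$. For small heights, therefore, $f=2\sum_s\prod_l(z_{2l-1,s}-z_{2l,s})^2$. Hence $\mathcal Df(\bX_0)=2m(-2)^{k+1}\ne0$.
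\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Brackets, Merging and Cuts}

\textbf{Notation.} Let $V$ be a finite set of vertices, each with an \emph{even} degree $d_x\ge0$. Put $[xy]=\tau_x-\tau_y$, where the $\tau_x$ are indeterminates. A \emph{monomial} is a product of brackets in which each $x$ occurs $d_x$ times. These occurrences are the \emph{ends} of $x$. Let $\cB$ be the real span of the monomials. A product of brackets is \emph{even} or \emph{odd} according to its number of brackets. All monomials of $\cB$ have the same parity, which we call the parity of $\cB$.

After homogenization, brackets are $2\times2$ determinants. The second fundamental theorem for $SL_2$ \cite{weyl,kungrota} states that all linear relations among monomials follow from antisymmetry and the \emph{exchange relation}
\begin{equation}\label{eq:ex}
[xf][yg]-[xg][yf]=[xy][fg].
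\end{equation}
For a nonzero linear functional $\Lambda$ on $\cB$, possibly vector-valued, let $\ord_\Lambda(x,y)$ be the largest $j$ such that $\Lambda$ is nonzero on a monomial containing $[xy]^j$. Put $\ord_\Lambda(x)=\max_y\ord_\Lambda(x,y)$.

\textbf{Merging.} The following is the Clebsch--Gordan filtration in graphical form. Let $C\subset V$, and suppose that $\Lambda$ kills every monomial with more than $D$ brackets inside $C$. Let $\mu$ be a product of $D$ brackets inside $C$ that is \emph{admissible}, meaning that each $x$ occurs at most $d_x$ times. Replace $C$ by one vertex $z$ of degree $\sum_{x\in C}d_x-2D$. A \emph{lift} of a monomial $M$ on the new vertex set is obtained by distributing the ends of $z$ among the ends of $C$ not used by $\mu$, and multiplying by $\mu$. Define
\[
\Lambda_\mu(M)=\Lambda(\text{any lift of }M).
\]
By \eqref{eq:ex}, two lifts differ by monomials with $D+1$ brackets inside $C$, so the value does not depend on the lift. Exchange relations lift to exchange relations, so $\Lambda_\mu$ is a linear functional. If $C=\{x,y\}$ and $D=\ord_\Lambda(x,y)$, then $\Lambda_\mu\ne0$.

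\textbf{Cuts.} Write $V=\{a,b\}\sqcup O$ with $O\neq\emptyset$. We call $a,b$ the \emph{terminals} and the elements of $O$ the \emph{inner vertices}. A \emph{cut} is a monomial $LR$ such that, for some partition $O=O_L\sqcup\{c\}\sqcup O_R$, the factor $L$ involves only $\{a,c\}\cup O_L$ and $R$ involves only $\{b,c\}\cup O_R$. The sets $O_L,O_R$ may be empty. The cut is \emph{good} if $R$ is even. In an even space this means that both factors are even, a condition symmetric in $a$ and $b$. An inner vertex is \emph{absorbed} in a monomial if all its brackets go to terminals.

\begin{proposition}\label{prop:cut}
Let $\cB$ be even. Suppose that a functional $\Lambda$ on $\cB$ kills
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item all monomials containing $[ab]^2$;
\item all good cuts;
\item all monomials that contain $[ab]$ and have an absorbed vertex.
\end{enumerate}
Then $\Lambda=0$.
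\end{proposition}

We also need spaces with a single terminal $z$ of degree $s+t$, where $s,t\ge0$ are even. A \emph{good $(s,t)$-cut} is obtained from a good cut with $d_a=s$ and $d_b=t$ by renaming both terminals $z$. A functional is \emph{$(s,t)$-null} if it kills all good $(s,t)$-cuts. Its pullback under the surjection $\tau_a=\tau_b=\tau_z$ then satisfies (i)--(iii). So Proposition~\ref{prop:cut} contains the following special case, with the same number of inner vertices:
\begin{equation}\label{eq:U}
\text{on an even space, every $(s,t)$-null functional is zero.}
\end{equation}

Suppose that $\Phi$ is $(s,t)$-null and that $\Phi'$ arises by merging $z$ and $u$ with $\mu=[zu]^j$. Put $\delta=d_u-2j$. By lifting a cut with $u$ placed in $O_L$ or in $O_R$, respectively, we see that
\begin{equation}\label{eq:transfer}
\Phi'\text{ is $(s+\delta,t)$-null if $j\le s$},\qquad
\Phi'\text{ is $(s,t+\delta)$-null if $j\le t$ and $j$ is even.}
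\end{equation}
A nonzero odd space has at least three vertices, because every monomial on at most two vertices is even.

\begin{lemma}\label{lem:window}
Assume Proposition~\ref{prop:cut} for fewer than $r$ inner vertices. If $\Phi\ne0$ is an $(s,t)$-null functional on an odd space with at most $r$ inner vertices, then $s<\ord_\Phi(z)<t$.
\end{lemma}

\begin{proof}
We use induction on the number of inner vertices. Choose $u$ with $j=\ord_\Phi(z,u)$ maximal. A monomial containing $[zu]^t$ is a good cut with $R=[zu]^t$, so $j<t$.

Suppose that $j\le s$, and merge $z,u$ into $z'$ to obtain $\Phi'\ne0$. If $j$ is odd, the new space is even, and \eqref{eq:transfer} contradicts \eqref{eq:U}. If $j$ is even, then $\Phi'$ is $(s,t+\delta)$-null on an odd space. By induction, $\Phi'$ is nonzero on a monomial containing $[z'u']^{s+1}$ for some $u'$. In a lift, $z$ receives $s+t-j\ge j+1$ ends. So some lift contains $[zu']^{j+1}$, contradicting the maximality of $j$.
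\end{proof}

\subsection{Proof of Proposition~\ref{prop:cut}}

We use induction on $|O|$. If $O=\{c\}$, the three exponents of $[ab]^e[ac]^f[bc]^g$ have equal parity and even sum. They are therefore even, and the monomial is of type (i) or (ii).

Let $|O|\ge2$ and suppose that $\Lambda\ne0$. Put $\lambda=d_a$ and $\rho=d_b$, and assume $\lambda\ge\rho$. Monomials containing $[au]^\lambda$ or $[bu]^\rho$, with $u\in O$, are good cuts. Hence
\[
J:=\max_{u\in O}\max\{\ord_\Lambda(a,u),\ord_\Lambda(b,u)\}<\lambda .
\]

\textbf{Step 1. No vertex is fully attached to one terminal.} For $u\in O$ and $\sigma\in\{a,b\}$, the functional $M\mapsto\Lambda([\sigma u]^{d_u}M)$ satisfies (i)--(iii) with one inner vertex fewer. By induction, $\Lambda$ kills every monomial containing $[\sigma u]^{d_u}$.

\medskip
\textbf{Step 2. For every $u\in O$, $\Lambda$ kills all monomials with more than $J$ brackets inside $\{a,b,u\}$.}

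Suppose that $\Lambda$ kills those with more than $D$ such brackets, and that $D\le d_u$. Apply the exchange $[au][bx]-[ax][bu]=[ab][ux]$, with $x$ outside the triple. Together with (i), it shows that $\Lambda_{[ab][au]^f[bu]^g}$ is the same functional $H$ for all admissible choices with $f+g=D-1$. For these choices it also gives
\begin{equation}\label{eq:affine}
\Lambda_{[au]^{f+1}[bu]^g}-\Lambda_{[au]^f[bu]^{g+1}}=H .
\end{equation}
Thus $\Lambda_{[au]^{D-g}[bu]^g}$ is affine in $g$ on its range $\max(0,D-\lambda)\le g\le\min(D,\rho)$. This range has at least two elements whenever $H$ is defined.

Now use downward induction on $D>J$. If $D>d_u$, a monomial with $D$ brackets inside the triple is of type (i) or (iii). If $D\le d_u$, the affine function vanishes at both ends of its range. Indeed, at the lower end $[au]$ has exponent $\min(D,\lambda)>J$, and at the upper end $[bu]$ has exponent $D>J$ or $\rho$. So the function and $H$ vanish, which completes the step.

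\medskip
\textbf{Step 3. $J$ is odd.} Fix $u\in O$ and a terminal $\sigma$ with $\ord_\Lambda(\sigma,u)=J$. If $J$ is even, merge $\sigma$ and $u$ into a new terminal. The resulting nonzero functional lives on an even space. It kills good cuts, since they lift to good cuts. By Step 2 it kills every monomial with a bracket between the terminals. This contradicts the induction hypothesis.

\medskip
\textbf{Step 4. Comparing two good cuts.} Put
\[
h=J-1,\qquad p=d_u-h,\qquad \alpha=\lambda-h,\qquad\beta=\rho-h .
\]
These numbers are even, and $p,\alpha\ge2$. Merge $\{a,b,u\}$ into $z$ with $D=J$. On the resulting odd space define
\[
\Theta_a=\Lambda_{[au]^J},\qquad H=\Lambda_{[ab][au]^h},\qquad
T_a=p\,\Lambda_{[au]^h[bu]}-\alpha H=p\,\Theta_a-(p+\alpha)H .
\]
If $J<\rho$, then $\beta\ge2$ and we may interchange $a$ and $b$. By \eqref{eq:affine}, this gives
\[
\Theta_b=\Lambda_{[bu]^J}=\Theta_a-JH,\qquad T_b=p\,\Theta_b+(p+\beta)H .
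\]
Since $\Theta_\sigma\ne0$, the pair $(\Theta_a,H)$ is nonzero.

Put $s=p+\alpha-2$ and $t=\rho$. Then $\Theta_a$ is $(s,t)$-null: lift a good cut by giving the $z$-ends of $L$ to $a,u$ and those of $R$ to $b$. Likewise $\Theta_b$ is $(p+\beta-2,\lambda)$-null.

Now consider monomials $K$ on $\{z\}\cup(O\setminus\{u\})$ in which $z$ has degree $s+2+t$. They are even.

\smallskip
\emph{Claim. Let $K=LR$ be a good $(s+2,t)$-cut such that $R$ contains $[zw]^{s+2}$. Let $[zf_1],\dots,[zf_{s+2}]$ be the brackets of $L$ at $z$. Then}
\begin{equation}\label{eq:key}
\sum_{i=1}^{s+2}T_a\Big(K\,\frac{[wf_i]}{[zw][zf_i]}\Big)=0 .
\end{equation}

To prove this, let $S$ be a set of $s+2=p+\alpha$ ends of $z$. Give a uniformly random $p$-subset of $S$ to $u$, the rest of $S$ to $a$, and the other ends of $z$ to $b$. Multiply by $[au]^h$, and let $\Psi(S)$ be the expected value of $\Lambda$.

Suppose that $S'$ arises from $S$ by replacing the end of a bracket $[zf]$ with the end of a bracket $[zw]$ outside $S$. The owner $x$ of the replaced end is $u$ with probability $p/(s+2)$, and $a$ otherwise. Since $[xf][bw]-[xw][bf]=[bx][wf]$, we get
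\[
\Psi(S)-\Psi(S')=\frac1{s+2}\,T_a\Big(K\,\frac{[wf]}{[zw][zf]}\Big).
\]
If $S$ consists of the $z$-ends of $L$, every resulting monomial is a good cut, so $\Psi(S)=0$. The same holds if $S$ consists of the $z$-ends of $[zw]^{s+2}$, because then $[au]^h[aw]^\alpha[uw]^p$ serves as an even left factor. Passing from the first set to the second, one end at a time, proves the claim.

Taking $L=[zw']^{s+2}$ with $w'\ne w$ in the claim gives:
\begin{equation}\label{eq:two}
T_a\text{ kills every monomial containing }[zw]^{s+1}[zw']^{s+1}[ww'].
\end{equation}
When $J<\rho$, the mirror statements hold for $T_b$.

\medskip
\textbf{Step 5. Choosing a side.} Regard $(\Theta_a,H)$ as one vector-valued functional. Let $j$ be its order at $z$, attained at $w$, and merge $z,w$ into $z'$. If $j$ is odd, stop. If $j$ is even, the space is still odd. In that case let $j'$ be the order of the merged pair at $z'$, attained at $w'$, and merge $z',w'$ as well.

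A star denotes the result of applying these one or two merges to a linear combination of $\Theta_a$ and $H$. By construction, $(\Theta_a^*,H^*)\ne0$. If $\Theta_a^*\ne0$, then $\ord_{\Theta_a}(z)=j$, so Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:win}
p+\alpha-2<j<\rho .
\end{equation}
The mirror statement holds for $\Theta_b^*$. We show that $\Theta^*$ and $T^*$ are both nonzero on at least one side. Note that $J\ne\rho$ by parity.

\begin{itemize}[leftmargin=20pt]
\item \emph{Suppose $J>\rho$.} Since $\Lambda$ kills monomials containing $[bu]^\rho$, \eqref{eq:affine} gives $\Theta_a=\rho H$. So $\Theta_a^*$ and $H^*$ are nonzero, and $p+\alpha\le\rho$ by \eqref{eq:win}. Hence $T_a^*=(p\rho-p-\alpha)H^*\ne0$.

\item \emph{Suppose $J<\rho$ and $j\ge J$.} In a lift for $H$, the vertex $b$ receives $\rho-1\ge J$ ends. So a monomial containing $[zw]^j$ has a lift containing $[ab][bw]^J$, which $\Lambda$ kills by Step 2. Hence $H^*=0$ and $T_a^*=p\,\Theta_a^*\ne0$.

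\item \emph{Suppose $J<\rho$ and $j\le h$.} Choose $M$ with $(\Theta_a^*(M),\Theta_b^*(M))\ne0$. The inequality $\lambda\ge\rho$ is not used from here on, so by symmetry we may assume $|\Theta_a^*(M)|\ge|\Theta_b^*(M)|$. By \eqref{eq:win} and parity, $p+\alpha\le h$. As $p\ge2$, this gives $ph-\alpha>p+\alpha$. The identity
\[
J\,T_a=(ph-\alpha)\Theta_a+(p+\alpha)\Theta_b
\]
now shows that $T_a^*(M)\ne0$.
\end{itemize}

We may therefore assume that $\Theta_a^*\ne0$ and $T_a^*\ne0$. In particular $s<j<t$. Put $q=d_w-j$. A monomial containing $[zw]^j$ has a lift for $\Theta_a$ containing $[bw]^j$, so $q>0$ by Step 1.

\medskip
\textbf{Step 6. The contradiction.} We show that $T_a^*=0$.

\emph{Case 1: $j$ is odd.} Then $s+2\le j+1\le t$, and the final space is even. Let $M=LR$ be a good $(s+2,\,t-j+q-2)$-cut in it. Form
\[
K=L\cdot[zw]^{j+1}\widetilde R .
\]
Here the terminal ends of $L$ go to $z$, and $\widetilde R$ is obtained from $R$ by giving $t-j-1$ terminal ends to $z$ and $q-1$ to $w$. Then $K$ is a good $(s+2,t)$-cut. Every monomial appearing in \eqref{eq:key} is a lift of $M$, so $T_a^*(M)=0$. By \eqref{eq:U}, $T_a^*=0$.

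\smallskip
In the remaining cases $j$ is even, so $j\ge s+2$ and $q\ge2$. By \eqref{eq:transfer}, the first merge of $\Theta_a$ is $(s,\,t-j+q)$-null. Its order at $z'$ is $j'$, because $\Theta_a^*\ne0$. Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:win2}
s<j'<t-j+q .
\end{equation}

\emph{Case 2: $j$ is even and $j'\ge s+2$.} Outside $[zw]^j$, the vertex $z$ has $s+t-j\ge s+1$ ends and $w$ has at least one. So every monomial of the final space has a twofold lift containing $[zw]^j[zw']^{s+1}[ww']$. By \eqref{eq:two}, $T_a^*=0$.

\smallskip
\emph{Case 3: $j$ is even and $j'=s+1$.} The final space is even, and $d_{w'}\ge s+2$. Put $e=\min(q,s+2)\ge2$. By \eqref{eq:win2}, $s+2-e\le t-j$. Let $M=LR$ be a good cut of the final space in which $L$ has $s+2$ terminal ends. Form
\[
K=L\cdot[zw]^j[zw']^{s+2-e}[ww']^e\,\widetilde R .
\]
Here the terminal ends of $L$ go to $z$. Of the terminal ends of $R$, we give $t-j-(s+2-e)$ to $z$, $q-e$ to $w$, and $d_{w'}-s-2$ to $w'$. Again $K$ is a good $(s+2,t)$-cut.

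Let $K_i$ be the $i$-th monomial in \eqref{eq:key}. It contains $[zw]^{j-1}$ and the $s+1$ brackets $[zf_l]$ with $l\ne i$. Apply
\[
[zf_l][ww']=[zw'][wf_l]-[zw][w'f_l]
\]
for $e-1$ different values of $l$, each time continuing with the first term. Each second term contains $[zw]^j$ and has exactly $s+1$ brackets between $\{z,w\}$ and $w'$, and it is a twofold lift of $M$. The last first term contains $[zw]^{j-1}[zw']^{s+1}[ww']$, so it is killed by \eqref{eq:two}. Hence
\[
T_a(K_i)=-(e-1)\,T_a^*(M)\quad\text{for every }i .
\]
Now \eqref{eq:key} gives $T_a^*(M)=0$, and \eqref{eq:U} gives $T_a^*=0$.

All uses of \eqref{eq:U} and Lemma~\ref{lem:window} involved fewer than $|O|$ inner vertices. This completes the induction. \qed

\subsection{From Cuts to Squares of Brackets}

\begin{proposition}\label{prop:squares}
Let $\cB$ be even and let $a,b\in V$ be distinct. Then $\cB$ is spanned by its monomials of the form $\prod_{xy\in E(G)}[xy]^2$, where $G$ is a multigraph on $V$ and $G+ab$ is series-parallel.
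\end{proposition}

\begin{proof}
Let $\cS$ be the span of these monomials. We use induction on $|V|$ and then on $d_a$. The case $|V|=2$ is clear. For $|V|\ge3$, the following monomials lie in $\cS$.
\begin{itemize}[leftmargin=20pt,itemsep=0pt]
\item Monomials containing $[ab]^2$, by induction on $d_a$.
\item Good cuts $LR$. The degree of $c$ in each factor is even, since all other degrees are. Expand $L$ with prescribed edge $ac$ and $R$ with prescribed edge $cb$, and glue the graphs to the triangle $abc$.
\item \emph{Parallel products}, by which we mean products of two even monomials with even degrees on $\{a,b\}\cup O_1$ and $\{a,b\}\cup O_2$, where $O=O_1\sqcup O_2$ and both parts are nonempty. Expand both factors and glue along $ab$.
\end{itemize}
If $|O|=1$, the first two types include all monomials. Let $|O|\ge2$. By Proposition~\ref{prop:cut} and duality, it remains to treat a monomial $[ab][au]^f[bu]^gQ$ in which $u$ is absorbed and $Q$ does not contain $[ab]$.

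The sum $f+g=d_u$ is even. If $f,g$ are even, the monomial is a parallel product. If they are odd and $Q$ contains some $[ax]$, then $[ax][bu]=[au][bx]-[ab][ux]$ reduces us to cases already treated. The same applies if $Q$ contains some $[bx]$. What remains is an \emph{isolated triangle}
\[
N=[ab][au]^{\lambda-1}[bu]^{\rho-1}\,Q,\qquad d_u=\nu:=\lambda+\rho-2 ,
\]
where $\lambda=d_a$, $\rho=d_b$, and $Q$ is an odd monomial on $O\setminus\{u\}$. We may assume $\lambda\ge\rho\ge2$. Let $\Lambda$ be any functional that kills $\cS$. We show that $\Lambda(N)=0$.

\textbf{A four-vertex functional.} Since $Q$ is odd, it involves at least three vertices. Choose one of them, $w$, and write $Q=Q_0\prod_{i=1}^{d_w}[wf_i]$. An admissible product $\mu$ of $\nu+1$ brackets inside $\{a,b,u,w\}$ leaves exactly $d_w$ ends of these four vertices unused. Join them to $f_1,\dots,f_{d_w}$ by a uniformly random bijection, multiply by $\mu Q_0$, and let $\ell(\mu)$ be the expected value of $\Lambda$. The exchange $[xv][yf]=[xy][vf]+[yv][xf]$ gives
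\begin{equation}\label{eq:add}
\ell(\mu'[xv])=\ell(\mu'[xy])+\ell(\mu'[yv])
\end{equation}
whenever all three products are admissible.

For $0\le m\le\min(\nu,d_w)$, let $\gamma_m$ be the value of $\ell$ on an admissible product of $[ab]$, of $\nu-m$ brackets from the terminals to $u$, and of $m$ brackets from the terminals to $w$. The choice of product does not matter, because $[au][bw]-[aw][bu]=[ab][uw]$ and $\Lambda$ kills multiples of $[ab]^2$. We have $\gamma_0=\Lambda(N)$.

\textbf{A recurrence.} Fix $1\le m\le\min(\nu+1,d_w)$ and consider
\[
\mu_{i,k}=[au]^{\nu+1-m-i}[bu]^i[aw]^{m-k}[bw]^k ,
\]
with nonnegative exponents and $i+k\in\{\rho-1,\rho\}$. These pairs $(i,k)$ are connected by unit steps. By \eqref{eq:add}, increasing $i$ by one lowers $\ell(\mu_{i,k})$ by $\gamma_m$, and increasing $k$ by one lowers it by $\gamma_{m-1}$.

Moreover, $\ell(\mu_{i,k})=0$ whenever $\mu_{i,k}$ joins all ends of one terminal to a single vertex, since the resulting monomials are good cuts. This provides two zeros for each $m$:
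\[
\begin{array}{lll}
\text{range of }m&\text{zeros }(i,k)&\text{consequence}\\\hline
m<\rho&(\rho,0),\ (\rho-1-m,\,m)&(m+1)\gamma_m=m\gamma_{m-1}\\
\rho\le m<\lambda&(\rho,0),\ (0,\rho)&\gamma_m=\gamma_{m-1}\\
\lambda\le m\le\nu&(0,\rho),\ (\nu+1-m,\,m-\lambda)&(\nu+1-m)\gamma_m=(\nu+2-m)\gamma_{m-1}\\
m=\nu+1&(0,\rho),\ (0,\rho-1)&\gamma_\nu=0
\end{array}
\]
The first three rows give
\[
\gamma_m=\frac{\gamma_0}{\min(m+1,\ \rho,\ \nu+1-m)}\qquad\big(0\le m\le\min(\nu,d_w)\big).
\]

If $d_w>\nu$, the last row gives $\gamma_0=0$.

If $d_w<\nu$, the monomials defining $\gamma_{d_w}$ contain $[ab]$ and have $w$ absorbed. In them $a,b,w$ do not form an isolated triangle, because $d_w\ne\nu$. They lie in $\cS$ by the earlier cases, so $\gamma_{d_w}=0$ and $\gamma_0=0$.

If $d_w=\nu$, the monomials defining $\ell([ab][uw]^\nu)$ are parallel products with $O_1=\{u,w\}$, so this value is zero. Use \eqref{eq:add} to expand $\lambda-1$ of the factors $[uw]$ as $[aw]-[au]$, and the other $\rho-1$ as $[bw]-[bu]$. We obtain $\gamma_0\Sigma=0$, where
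\[
\Sigma=\sum_{m=0}^\nu\frac{(-1)^m\binom\nu m}{\min(m+1,\rho,\nu+1-m)} .
\]
Subtract $\frac1\rho\sum_m(-1)^m\binom\nu m=0$ and use the symmetry $m\leftrightarrow\nu-m$. The formula $\sum_{m\le r}(-1)^m\binom lm=(-1)^r\binom{l-1}r$ then gives
\[
\frac\Sigma2=\sum_{m=0}^{\rho-2}(-1)^m\binom\nu m\Big(\frac1{m+1}-\frac1\rho\Big)
=\frac{1+\binom\nu{\rho-1}}{\nu+1}-\frac1\rho\binom{\nu-1}{\rho-2}
=\frac{\nu+\binom\nu\rho}{\nu(\nu+1)}>0 .
\]
So $\gamma_0=0$ in this case too, and $N\in\cS$.
\end{proof}

\subsection{From Brackets to Inner Products}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat a monomial $g^H$, and we use induction on its degree. Loops do not affect the series-parallel property, so we may factor them out and assume that $H$ has none. The map
\[
\xi\mapsto y(\xi)=\big(\xi_1^2-\xi_2^2,\ \sqrt{-1}\,(\xi_1^2+\xi_2^2),\ 2\xi_1\xi_2\big)
\]
sends $\mathbb C^2$ onto the cone $\langle y,y\rangle=0$ in $\mathbb C^3$, and $\langle y(\xi),y(\xi')\rangle=-2\det(\xi,\xi')^2$. On the product of $m$ cones, $g^H$ is therefore a multiple of an even bracket monomial with even degrees.

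By Proposition~\ref{prop:squares}, there is a real combination $P$ of monomials of the required kind, with the same degrees, such that $g^H-P$ vanishes on this product. The ideal of the product is generated by $g_{11},\dots,g_{mm}$, as these are irreducible polynomials in disjoint sets of variables. Hence $g^H-P=\sum_ig_{ii}P_i$ with the $P_i$ of lower degree. Taking real parts and averaging over $O(3)$ makes each $P_i$ invariant, and the induction hypothesis applies to them.
\end{proof}

\section{Proofs for 2-F-DisGNN}\label{app:net}

From now on the $g_{ij}$ are the inner products of the centered points.

\subsection{Proof of Theorem~\ref{thm:poly}}

The next lemma combines Theorem~\ref{thm:main} with the centroid identity used in \cite{dellerose} and the contraction procedure of \cite{puny}.

\begin{lemma}\label{lem:contract}
If $P$ is an $O(3)$-invariant polynomial in $m\ge3$ vectors, then $\sum_{i_3,\dots,i_m}P(y_a,y_b,y_{i_3},\dots,y_{i_m})$ belongs to $\cA_{m-1}$. The number of matrix operations needed does not depend on $n$.
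\end{lemma}

\begin{proof}
Put $q_a=\frac1n\sum_we_{aw}^2\in\cA_1$ and $\kappa=\frac1{2n}\sum_wq_w\in\cA_2$. Then $q_a=\|y_a\|^2+\kappa$, so
\[
g_{ab}=\tilde g_{ab}-\kappa,\qquad\text{where }\tilde g_{ab}=\tfrac12(q_a+q_b-e_{ab}^2)\in\cA_1 .
\]
By Theorem~\ref{thm:main} we may take $P=g^H$ with $H+12$ series-parallel. Substitute $g=\tilde g-\kappa$ and move the powers of $\kappa$ outside the sum. We are left with sums of products of $\tilde g$ over subgraphs of $H$. Loops are vertex weights $\tilde g_{aa}=q_a$.

Choose a vertex other than $1,2$ with at most two neighbors. Summing over its index is one matrix product, with the constant matrix standing in for a missing neighbor. This removes the vertex and joins its neighbors, so the graph with the edge $12$ added stays series-parallel. After $m-2$ such steps the result lies in $\cA_{m-1}$.
\end{proof}

Part 1 of the theorem follows because $P$ is translation invariant.

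For part 2, let $F$ be the given map. The entry $F_{12}$ is an $O(3)$-invariant polynomial in $y_1,\dots,y_n$. For $a\ne b$, equivariance expresses $F_{ab}$ as the average of $F_{12}(y_a,y_b,y_{i_3},\dots,y_{i_n})$ over all choices that make the $n$ indices distinct. Inclusion--exclusion over coincidences of indices turns this into a combination of the unrestricted sums of Lemma~\ref{lem:contract}, with $m\le n$. The same argument applies to $F_{aa}$. The two expressions are combined using $\delta_{ab}$. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

We use Schwarz's theorem \cite{schwarz}: if a compact Lie group acts orthogonally on a Euclidean space and $P_1,\dots,P_r$ generate the invariant polynomials, then every smooth invariant is $F(P_1,\dots,P_r)$ for a smooth $F$. Apply it to $O(3)\times S_n$ acting on centered clouds. By Theorem~\ref{thm:poly}, a finite set of generators can be made coordinates of $\sum_{a,b}h_{ab}$. This proves part 1.

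For part 2 we use Malgrange's argument \cite{poenaru}, with the form of the output taken from \cite{villar,li23}. Let $f$ be the vector-valued map and let $\xi\in\R^3$ be an auxiliary vector. Schwarz's theorem gives
\[
\langle f(\bX),\xi\rangle=F\big(P_1(\bX,\xi),\dots,P_r(\bX,\xi)\big),
\]
where the $P_l$ are fixed generators of the joint invariants. Differentiating at $\xi=0$ yields
\[
f(\bX)=\sum_l\partial_lF\big(P_1(\bX,0),\dots,P_r(\bX,0)\big)\,\nabla_\xi P_l(\bX,0).
\]
Write $P_l$ in inner products and average this expression over $S_n$. Then $\nabla_\xi P_l(\bX,0)=\sum_ac_{l,a}(\bX)\,y_a$, where the $c_{l,a}$ are $E(3)$-invariant, permutation-equivariant polynomials. By Theorem~\ref{thm:poly}, $h_a$ can contain all the $c_{l,a}$ and all the $P_l(\bX,0)$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

By Lemma~\ref{lem:contract}, $\cA_3$ contains every sum over at most two indices $i,j$ of a polynomial in the inner products of $y_a,y_b,y_i,y_j$. Call these \emph{short sums}. Fix finitely many homogeneous generators of the invariant polynomials. Write each generator $P$ as an $S_n$-symmetric form, of some degree $r$, in the $g_{ij}$.

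\textbf{Non-collinear clouds.} We use the frame of a pair, as in \cite{hordan23}. Let $G$ be the Gram matrix of $y_a,y_b$, and put
\[
\Delta_{ab}=\det G,\qquad c_i=(g_{ai},g_{bi})^\top,\qquad \zeta_i=\det(y_a,y_b,y_i).
\]
Then $\Delta_{ab}\,g_{ij}=c_i^\top\operatorname{adj}(G)\,c_j+\zeta_i\zeta_j$. So $\Delta_{ab}^rP$ is a polynomial in $G$ and the triples $(c_i,\zeta_i)$. It is symmetric in these triples and even in $\zeta$.

Multisymmetric polynomials are generated by power sums \cite{weyl}. A power sum that is even in $\zeta$ is a short sum, and so is the product of two that are odd in $\zeta$. Hence $\Delta_{ab}^rP\in\cA_3$.

\textbf{Collinear clouds.} Put $u_i=g_{ai}$, $L_i(x)=\prod_{l\ne i}(x-u_l)$ and $W_a=\prod_iL_i(u_i)$. On every cloud,
\[
L_i(u_i)L_j(u_j)\,g_{ij}=\sum_{i',j'}L_i(u_{i'})L_j(u_{j'})\,g_{i'j'} .
\]
This expresses $W_a^2g_{ij}$, equivariantly in $(i,j)$, as a polynomial in $u_1,\dots,u_n$ and the short sums $\sum_{i',j'}u_{i'}^ku_{j'}^lg_{i'j'}$. Treating those sums as coefficients, $W_a^{2r}P$ is symmetric in the $u_i$. The power sums of the $u_i$ are also short sums, so $W_a^{2r}P\in\cA_3$.

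\textbf{Combining the two.} Both $\Delta_{ab}$ and $W_a$ lie in $\cA_3$. Choose an even $N$ that is at least $2r$ for every generator, and set
\[
Q=\sum_{a,b}\big(\Delta_{ab}^N+W_a^N\big).
\]
Then $Q$ and all the products $QP$ are pooled features of one polynomial three-round network.

We have $Q>0$ on $\Omega$. Indeed, a non-collinear cloud has some $\Delta_{ab}\ne0$, and a collinear cloud of distinct points has $W_a\ne0$ whenever $y_a\ne0$.

Finally, multiply $f$ by $\prod_{i<j}\chi(e_{ij}^2)$, where the smooth function $\chi$ vanishes near $0$ and the product equals $1$ near $K$. The result extends by zero to a smooth invariant on $(\R^3)^n$. By Schwarz's theorem it is a smooth function of the generators $P=(QP)/Q$. Since $Q$ is bounded below by a positive constant near $K$, a cutoff in $Q$ gives a globally smooth $f_{\rm out}$. \qed

\end{document}
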